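\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\oF}{\overline{\mathbf{F}}}
\newcommand{\oG}{\overline{\mathbf{G}}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Op}{O_{\mathbf{P}}}
\newcommand{\op}{o_{\mathbf{P}}}
\newcommand{\est}{\widehat{\gamma}_{1,\mathbb{K}}}

\begin{document}

\begin{center}
{\Large\textbf{Kernel estimation of the tail index under arbitrary right-truncation: a logarithmic-integral criterion}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
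\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent We determine how much random right-truncation the kernel estimator of the tail index can withstand. Take a Pareto tail of index $\gamma_1$, a fixed fraction of top observations, and any continuous truncation distribution $\bG$ with unbounded support. We show that some signed kernel makes the estimator $\sqrt n$-consistent if and only if $\int^\infty x^{-1-1/(2\gamma_1)}\log(1/\oG(x))\,dx<\infty$. This is Krein's condition from the Stieltjes moment problem. When it holds, we construct kernels that give asymptotic normality, although the underlying product-limit estimator may converge only logarithmically. When it fails and $\bG$ is of Weibull type, no kernel gives any polynomial rate. Under exponential truncation, the criterion says that the variable of interest has finite variance.

\section{\textbf{Introduction}}\label{sec1}

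\noindent Consider $N$ independent copies of a pair $(\mathbf X,\mathbf Y)$ of independent positive random variables (rv's) with continuous distribution functions (df's) $\bF$ and $\bG$, and write $\oF:=1-\bF$, $\oG:=1-\bG$. Under random right-truncation a pair is recorded only if $\mathbf X\le\mathbf Y$, an event of probability $p$. Given their number $n$, the recorded pairs $(X_i,Y_i)$, $1\le i\le n$, are independent and identically distributed. We argue conditionally on $n$ and let $n\to\infty$. The df $\bF$ is estimated by the product-limit estimator \citep{W85}
\[
\bF_n(x):=\prod_{i:X_i>x}\exp\Big\{-\frac1{nC_n(X_i)}\Big\},\qquad
C_n(x):=\frac1n\sum_{i=1}^n\one(X_i\le x\le Y_i).
\]

Suppose that $\oF$ and $\oG$ are regularly varying with tail indices $\gamma_1,\gamma_2>0$. \cite{GS15} estimated $\gamma_1$ by combining the Hill estimators of the two observed samples. \cite{WW16}, \cite{BMN16a} and \cite{HNMB16} used product-limit integrals instead, and \cite{MNB21} treated the case of a parametric $\bG$. Following \cite{CDM85}, \cite{BMN16b} introduced the kernel estimator
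\begin{equation}\label{est}
\est:=\int_1^\infty\Psi\Big(\frac{\oF_n(xX_{n-k:n})}{\oF_n(X_{n-k:n})}\Big)\frac{dx}x
=\sum_{i=1}^k\Psi(v_{i,n})\log\frac{X_{n-i+1:n}}{X_{n-i:n}}.
\end{equation}
Here $X_{1:n}\le\dots\le X_{n:n}$ are the order statistics, $v_{i,n}:=\oF_n(X_{n-i:n})/\oF_n(X_{n-k:n})$, and $\Psi(v):=v\K(v)$ for a fixed kernel $\K$. They also give a Riemann-sum version; we use \eqref{est}, the form analysed in their proof. For nonnegative nonincreasing kernels, such as the indicator, biweight and triweight kernels, they establish asymptotic normality when $\gamma_1<\gamma_2$.

This restriction means that $\mathbf Y$ has the heavier tail. It implies
\begin{equation}\label{wood}
\int^\infty\frac{d\bF}{\oG}<\infty,
\end{equation}
the condition on which the $\sqrt n$-theory of the product-limit estimator and of its integrals rests \citep{W85,SW08}. \cite{WW16} remark that the restriction seems unavoidable for their estimator. The estimator \eqref{est}, however, is a nonlinear functional of $\bF_n$, and it contains a function that we are free to choose. We therefore ask:
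\begin{quote}
\emph{For which truncation distributions $\bG$ is there a kernel such that $\est$ converges at the same rate as with complete data?}
\end{quote}

We place no regularity condition on the tail of $\bG$. To separate the effect of truncation from the usual second-order bias, we take the tail of $\bF$ to be exactly Pareto. A fixed fraction of the sample can then be used, and the complete-data rate is $\sqrt n$. Our assumptions are:\medskip

\begin{tabular}{ll}
$[\mathbb A1]$ & $\oF(x)=u_0(x/x_0)^{-1/\gamma_1}$ for $x\ge x_0$, where $x_0,\gamma_1>0$ and $0<u_0<1$;\\
$[\mathbb A2]$ & $\oG(x)>0$ for every $x$;\\
$[\mathbb A3]$ & $k=\lfloor\kappa n\rfloor$, where $0<\kappa<\PP(X_1>x_0)$.
\end{tabular}\medskip

\noindent By a \emph{kernel} we mean any real function $\K$ on $(0,1)$, not depending on $n$, such that:\medskip

\begin{tabular}{ll}
$[\mathbb C1]$ & $\Psi(v)=v\K(v)$ extends to a $C^1$ function on $[0,1]$ with $\Psi(0)=0$;\\
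$[\mathbb C2]$ & $\int_0^1\K(v)\,dv=1$.
\end{tabular}\medskip

\noindent The three kernels named above qualify, and changes of sign are allowed.

Here is the idea behind the answer. Under severe truncation, $\bF_n$ misjudges the mass of the far tail. Further down, the effect of this error is that the true ratio $v=\oF(x)/\oF(X_{n-k:n})$ is replaced by $\delta_n+(1-\delta_n)v$, for one random number $\delta_n$ which may tend to zero very slowly. A change of variables then suggests that $\est/\gamma_1-1$ is close to $f(\delta_n)$, where
\begin{equation}\label{f}
f(z):=\int_0^1\frac{\Psi(v)}{v-z}\,dv-1=z\int_0^1\frac{\K(v)}{v-z}\,dv,\qquad z\in\mathbb C\setminus[0,1].
\end{equation}
So a good kernel must make $f$ extremely small near $0$. But $f$ is analytic and $f(\infty)=-1$, which limits how small it can be.

The function theory involved is classical. Functions with all moments zero go back to \cite{St94}. The logarithmic integral that governs their decay is that of \cite{Kr45}; see \cite{Ko88} and \cite{Lin17}. Our contribution is to show that this integral is the exact boundary for \eqref{est}. The main difficulty is necessity for irregular $\bG$, because the data probe $f$ only at the random points $\delta_n$, about whose law little is known. We handle this with an identity from the fluctuation theory of L\'evy processes \citep{Bi75}.

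Section \ref{sec2} contains the main results and Section \ref{sec3} applies them to standard truncation models. The proofs are in Section \ref{sec4}. Three lemmas used there are collected in the Appendix.

\section{\textbf{Main results}}\label{sec2}

\noindent The strength of the truncation turns out to be measured by
\[
\mathcal I:=\int_{x_0}^\infty\frac{\log(1/\oG(x))}{x^{1+1/(2\gamma_1)}}\,dx .
\]
Up to a constant factor, $\mathcal I$ equals $\int_{x_0}^\infty\oF^{\,-1/2}\log(1/\oG)\,d\bF$. Compared with \eqref{wood}, it involves $\oG$ only through its logarithm.

\begin{theorem}\label{T1}
Assume $[\mathbb A1]$--$[\mathbb A3]$. The following statements are equivalent.
\begin{itemize}
\item[(i)] For some kernel, $\sqrt n(\est-\gamma_1)$ has a centred normal limit.
\item[(ii)] For some kernel, $\est-\gamma_1=\Op(n^{-1/2})$.
\item[(iii)] $\mathcal I<\infty$.
\end{itemize}
\end{theorem}

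To describe kernels that achieve (i), put
\[
g(s):=\oG\big(x_0(s/u_0)^{-\gamma_1}\big),\qquad\omega(s):=-\log g(s),\qquad0<s<u_0 .
\]
The function $g$ is continuous, positive and nondecreasing, $g(0+)=0$, and
\begin{equation}\label{krein}
\mathcal I<\infty\iff\int_0^{u_0}\omega(s)s^{-1/2}ds<\infty .
\end{equation}
Define $u\in(0,u_0)$ by $\int_0^ug(s)\,ds=p\kappa$, and let
\[
J(t):=\int_t^u\Psi'\Big(\frac su\Big)\frac{1-s}{us}\,ds-\frac{1-u}u\Psi(1),\qquad0<t\le u .
\]
Suprema of $|f|$ are always taken over $z\notin[0,1]$. Consider the condition
\[
[\mathbb C3]\quad\text{for every }A\ge1,\quad\sup_{0\le v\le As}|\Psi'(v)|+\sup_{|z|\le As}|f(z)|=O\big(s^2g(s)\big)\quad\text{as }s\downarrow0 .
\]

\begin{theorem}\label{T2}
Assume $[\mathbb A1]$--$[\mathbb A3]$. If the kernel satisfies $[\mathbb C3]$, then
\[
\sqrt n(\est-\gamma_1)\overset{\mathcal D}{\to}\mathcal N(0,\sigma_\K^2),\qquad
\sigma_\K^2:=p\gamma_1^2\int_0^u\frac{J^2(t)}{(1-t)^2g(t)}\,dt\in(0,\infty).
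\]
Such a kernel exists whenever $\mathcal I<\infty$. If $\log(1/\oG(x))=o(x^{\beta/\gamma_1})$ for some $0<\beta<1/2$, one may take
\begin{equation}\label{Kbeta}
\K_\beta(v):=\frac e{\pi v}\int_v^{\min(ev,1)}e^{-(1/r-1)^\beta\cos\pi\beta}\sin\big\{(1/r-1)^\beta\sin\pi\beta\big\}\frac{dr}r .
\end{equation}
\end{theorem}

For Weibull-type truncation we can say more. The usual kernels are logarithmically slow, and beyond the boundary every polynomial rate is lost.

\begin{theorem}\label{T3}
Assume $[\mathbb A1]$--$[\mathbb A3]$ and that $-\log\oG$ is regularly varying at infinity with exponent $\alpha>0$. Let $g(s_n)=1/n$, so that $s_n=(\log n)^{-1/(\alpha\gamma_1)+o(1)}$.
\begin{itemize}
\item[(a)] For every kernel,
$\displaystyle\frac{\est-\gamma_1}{s_n\log(1/s_n)}\overset{\PP}{\to}-\frac{\gamma_1\K(0+)}u$.
\item[(b)] If $\mathcal I=\infty$, there is no kernel and no $b>0$ with $\est-\gamma_1=\Op(n^{-b})$.
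\end{itemize}
\end{theorem}

\begin{remark}\label{R1}
Choosing the kernel does not require knowledge of $\gamma_1$ or $\bG$. Condition $[\mathbb C3]$ does not involve $\kappa$, and it persists when $g$ is replaced by a larger function or by $g(\lambda\,\cdot)$. A kernel satisfying it for $(\gamma_1,\bG)$ thus also serves for every smaller index, every heavier truncation tail and all scale parameters.
\end{remark}

\begin{remark}
Krein's sufficient condition for a density $w$ on a half-line not to be determined by its moments is $\int^\infty y^{-3/2}\log(1/w(y))\,dy<\infty$. For large $y$, the density of the observed rv $1/\oF(X_1)$ is $g(1/y)/(py^2)$. For this density the condition reads $\mathcal I<\infty$.
\end{remark}

\begin{remark}
The boundary belongs to the kernel method and not to the model. Given $Y_i$ and $X_i>x_0$, the rv $\log(X_i/x_0)$ has a truncated exponential law, so conditional likelihood yields the rate $\sqrt n$ for every $\bG$. The theorems make no claim about kernels that vary with $n$, or about sequences with $k/n\to0$.
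\end{remark}

\section{\textbf{Examples}}\label{sec3}

\noindent If $\bG$ is lognormal, or of Pareto type with any index $\gamma_2$, then $\mathcal I<\infty$ for all $\gamma_1$ and every kernel \eqref{Kbeta} gives a $\sqrt n$-normal estimator. For lighter tails, Theorems \ref{T1} and \ref{T3} give Table \ref{Tab1}.

\begin{table}[h]\centering
\begin{tabular}{l|c|c}
\hline
Truncation law & A $\sqrt n$-consistent & Order of the error for the indicator,\\
 & kernel exists iff & biweight and triweight kernels\\ \hline\hline
Weibull, shape $\alpha$ & $\gamma_1<1/(2\alpha)$ & $(\log n)^{-1/(\alpha\gamma_1)}\log\log n$\\
Exponential, gamma & $\gamma_1<1/2$ & $(\log n)^{-1/\gamma_1}\log\log n$\\
Half-normal & $\gamma_1<1/4$ & $(\log n)^{-1/(2\gamma_1)}\log\log n$\\ \hline
\end{tabular}\medskip
\caption{Kernel estimation under light-tailed truncation}\label{Tab1}
\end{table}

The three conditions say that $\mathbf X$ has a finite moment of order $2\alpha$, $2$ and $4$ respectively. The criterion also settles borderline cases. If $\log(1/\oG(x))\sim x^{1/(2\gamma_1)}(\log x)^{-\lambda}$, the rate $\sqrt n$ is attainable for $\lambda>1$, and no polynomial rate is attainable for $\lambda\le1$.

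By Remark \ref{R1}, the kernel built for $\omega(s)\sim s^{-1/2}(\log s)^{-2}$ works at once for Pareto-type truncation, lognormal truncation and all the favourable cases of Table \ref{Tab1}. These statements are asymptotic. Kernels such as \eqref{Kbeta} oscillate, and we have not studied their finite-sample behaviour.

\section{\textbf{Proofs}}\label{sec4}

\subsection{Preliminaries}
The letter $C$ denotes positive constants that may depend on $\bF$, $\bG$, $\kappa$ and $\K$. We extend $\Psi$ by $0$ to the left of $0$ and by its tangent line to the right of $1$. We set $\Psi^*(\eta):=\max_{[0,\eta]}|\Psi|$ and
\[
f_\eta(z):=\int_\eta^1\frac{\Psi(v)}{v-z}\,dv-1,\qquad0<\eta\le1 .
\]
Fix $u_1\in(u,u_0)$ and let $U_i:=\oF(X_i)$, $V_i:=\oF(Y_i)$. The pair $(U_i,V_i)$ is distributed as two independent rv's conditioned on the first being the larger, where the first is standard uniform and the df of the second equals $g$ on $(0,u_1]$. For $0\le s\le u_1$ put
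\begin{gather*}
R_n(s):=\sum_{i=1}^n\one(V_i\le s\le U_i),\qquad c(s):=\frac{(1-s)g(s)}p,\qquad\Lambda(s):=-\log(1-s),\\
\Lambda_n(s):=\sum_{i:U_i\le s}\frac1{R_n(U_i)},\qquad D_n:=\Lambda_n-\Lambda,\qquad S_n(s):=1-e^{-\Lambda_n(s)}=1-(1-s)e^{-D_n(s)} .
\end{gather*}
Then $R_n(s)$ is binomial $(n,c(s))$, and the law of $U_i$ on $(0,u_1]$ is $c\,d\Lambda=p^{-1}g(s)\,ds$. Hence $\widehat u:=U_{k+1:n}=u+\Op(n^{-1/2})$. On the event $\widehat u\le u_1$, assumption $[\mathbb A1]$ gives
\[
\frac{\est}{\gamma_1}=\int_0^{\widehat u}\Psi\Big(\frac{S_n(s)}{S_n(\widehat u-)}\Big)\frac{ds}s .
\]

To isolate the effect of the far tail, we freeze the error $D_n$ at a point $a\in(0,u/2]$:
\[
\widetilde S_n(s):=1-(1-s)e^{-D_n(s\wedge a)},\qquad\rho_n(s):=\frac{\widetilde S_n(s)}{\widetilde S_n(u)},\qquad T_n(a):=\int_0^u\Psi(\rho_n(s))\frac{ds}s .
\]
The function $\rho_n$ is nonnegative and nondecreasing, and $\rho_n\le C\Lambda_n$ on $[0,a]$. Let
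\[
\varepsilon_n:=e^{D_n(a)}-1\ge-a,\qquad\ell_n(s):=\frac{s+\varepsilon_n}{u+\varepsilon_n},\qquad\delta_n:=\ell_n(0).
\]
A direct computation gives $\rho_n(s)-\ell_n(s)=(1-s)\{1-e^{D_n(a)-D_n(s\wedge a)}\}/(u+\varepsilon_n)$. By Lemma \ref{L1}(b), with probability tending to one,
\begin{equation}\label{close}
|\rho_n(s)-\ell_n(s)|\le C|D_n(a)-D_n(s\wedge a)|,\qquad0\le s\le u,
\end{equation}
where $C$ does not depend on $a$. The substitution $v=\ell_n(s)$ turns $ds/s$ into $dv/(v-\delta_n)$. Therefore
\begin{equation}\label{subst}
\begin{aligned}
\int_t^u\Psi(\ell_n(s))\frac{ds}s&=1+f_{\ell_n(t)}(\delta_n)&&\text{if }0<t<u\text{ and }\ell_n(t)>0,\\
\int_0^u\Psi(\ell_n(s))\frac{ds}s&=1+f(\delta_n)&&\text{if }D_n(a)<0 .
\end{aligned}
\end{equation}

\begin{proposition}\label{P1}
Let $\Sigma(a):=\int_a^uJ^2c^{-1}d\Lambda$. For every kernel and every $a\in(0,u/2]$,
\begin{equation}\label{bulk}
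\sqrt n\{\est/\gamma_1-T_n(a)\}\overset{\mathcal D}{\to}\mathcal N(0,\Sigma(a)).
\end{equation}
If $\est-\gamma_1=\Op(n^{-1/2})$, then $\Sigma(0)<\infty$ and $\Psi^*(t/u)\le Cg(t)^{1/3}$ for $0<t\le u$.
\end{proposition}

\begin{proof}
Let $W_n(s):=D_n(s)-D_n(s\wedge a)$. The difference $S_n-\widetilde S_n$ vanishes on $[0,a]$. By Lemma \ref{L1}, it equals $(1-s)W_n(s)+\op(n^{-1/2})$ uniformly on $[a,u_1]$, and
\[
\Delta_n:=S_n(\widehat u-)-\widetilde S_n(u)=\widehat u-u+(1-u)W_n(u)+\op(n^{-1/2}).
\]
The two arguments of $\Psi$ to be compared differ by
\[
\frac{S_n(s)}{S_n(\widehat u-)}-\rho_n(s)=\frac{S_n(s)-\widetilde S_n(s)}{S_n(\widehat u-)}-\frac{\widetilde S_n(s)\Delta_n}{S_n(\widehat u-)\widetilde S_n(u)},
\]
and both converge uniformly in probability to $s/u$. Parts (a) and (b) of Lemma \ref{L1} also give $\int_0^u|\widetilde S_n(s)/s-1|\,ds=\op(1)$. As $\Psi'$ is uniformly continuous on $[0,\infty)$, the mean value theorem yields
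\begin{align*}
\frac{\est}{\gamma_1}-T_n(a)&=\int_a^u\Psi'\Big(\frac su\Big)\frac{(1-s)W_n(s)}{us}\,ds+\frac{\Psi(1)}u(\widehat u-u-\Delta_n)+\op(n^{-1/2})\\
&=\int_a^uJ\,dW_n+\op(n^{-1/2}).
\end{align*}
Now \eqref{bulk} follows from Lemma \ref{L1}(c).

Suppose that $\sqrt n(\est/\gamma_1-1)$ is tight, and let $Q$ be a subsequential limit law. By \eqref{bulk}, $\sqrt n(T_n(a)-1)$ is tight too. It is measurable with respect to the $\sigma$-field $\mathcal F_{n,a}$ of Lemma \ref{L1}, so by part (c) of that lemma it is asymptotically independent of the left side of \eqref{bulk}. Thus $\mathcal N(0,\Sigma(a))$ is a convolution factor of $Q$, and $Q([-x,x])\le2x(2\pi\Sigma(a))^{-1/2}$ for all $a$ and $x>0$. This forces $\Sigma(0)<\infty$. Since $g$ is nondecreasing, it follows that $\int_0^tJ^2(s)\,ds\le Cg(t)$.

Next,
\[
\Psi\Big(\frac tu\Big)=-\frac{tJ(t)}{1-t}+\int_0^t\frac{J(s)}{(1-s)^2}\,ds,
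\]
because both sides have the same derivative and, as $J(t)=O(\log(1/t))$, both vanish at $0$. Hence $\int_0^{t/u}\Psi^2(v)\,dv\le Cg(t)$. As $\Psi$ is Lipschitz and $\Psi(0)=0$, we have $|\Psi|\ge\Psi^*(t/u)/2$ on a subinterval of $[0,t/u]$ of length $\Psi^*(t/u)/(2\|\Psi'\|_\infty)$. So $\Psi^*(t/u)^3\le Cg(t)$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
\emph{Asymptotic normality.} Let $n\eta_n^2g(\eta_n)=1$ and $t:=A\eta_n$. By Lemma \ref{L1}(b), the event $\sup|D_n|\le t/8$ has probability as close to one as we wish when $A$ is large. On this event, for large $n$, we have $|\varepsilon_n|\le t/4$ and $|\widetilde S_n(s)-s|\le t/4$. Consequently $\ell_n(t)>0$, $|\delta_n|\le\ell_n(t)/3$, and both $\rho_n(s)$ and $\ell_n(s)$ are at most $2\max(s,t)/u$. By \eqref{subst},
\[
T_n(a)-1=\int_0^t\Psi(\rho_n(s))\frac{ds}s+f_{\ell_n(t)}(\delta_n)+\int_t^a\{\Psi(\rho_n(s))-\Psi(\ell_n(s))\}\frac{ds}s .
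\]
By $[\mathbb C3]$, $|\Psi'|$ and $|f|$ are $O(1/n)$ within distance $2t/u$ of the origin. The first term is thus $O(1/n)\int_0^t\Lambda_n(s)s^{-1}ds=\op(1/n)$, by Lemma \ref{L1}(a). Since $\Psi^*(2t/u)=o(1/n)$, Lemma \ref{L2} shows that the second term is $o(n^{-1/2})$. By $[\mathbb C3]$ and \eqref{close}, the third is bounded in absolute value by
\[
C\int_0^asg(s)|D_n(a)-D_n(s)|\,ds .
\]
By Lemma \ref{L1}(b), this bound has mean at most $Ca^2n^{-1/2}$, with $C$ independent of $a$ and $A$. So $\sqrt n(T_n(a)-1)$ is tight, and
\[
\lim_{a\downarrow0}\limsup_{n\to\infty}\PP\big(\sqrt n|T_n(a)-1|>\epsilon\big)=0\qquad\text{for every }\epsilon>0 .
\]
Proposition \ref{P1} now gives $\Sigma(0)<\infty$. Theorem 3.2 of \cite{Bil99} and \eqref{bulk} give the normal limit, with variance $\gamma_1^2\Sigma(0)=\sigma_\K^2$. This variance is positive, since $J\equiv0$ would imply $\Psi\equiv0$.

\emph{Construction of the kernel.} Let $P$ be bounded and continuous on $\operatorname{Re}w\ge0$, analytic in the interior and positive on $[0,\infty)$. Suppose that, for every $A\ge1$,
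\begin{equation}\label{Pdecay}
\sup_{|w|^2\ge1/(As)}|P(w)|=O\big(s^3g(s)\big)\qquad\text{as }s\downarrow0 .
\end{equation}
The function $H(z):=P(\sqrt{1-1/z})/P(1)$ is bounded and analytic off $[0,1]$, with $H(\infty)=1$. Its limits at $v\in(0,1)$ from above and below are the conjugate numbers $P(\pm i\sqrt{1/v-1})/P(1)$. Cauchy's formula, on a contour shrinking to $[0,1]$, gives
\[
\int_0^1\frac{\Psi_0(v)}{v-z}\,dv-1=-H(z),\qquad\Psi_0(v):=-\frac{\operatorname{Im}P(i\sqrt{1/v-1})}{\pi P(1)} .
\]
Extended by $0$ beyond $1$, the function $\Psi_0$ is continuous. Put $\Psi(v):=\int_1^e\Psi_0(rv)r^{-1}dr$. Then
\[
\Psi'(v)=\frac{\Psi_0(ev)-\Psi_0(v)}v,\qquad\int_0^1\frac{\Psi(v)}{v-z}\,dv-1=-\int_1^eH(rz)\frac{dr}r .
\]
Since $|1-1/z|\ge1/(2|z|)$ for $|z|\le1/2$, condition \eqref{Pdecay} shows that, for every $A\ge1$, $H(z)=O(|z|^3g(|z|/A))$ and $\Psi_0(v)=O(v^3g(v/A))$ near $0$. This gives $[\mathbb C1]$ and $[\mathbb C3]$. Letting $z\uparrow0$ gives $[\mathbb C2]$.

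It remains to find $P$. The choice $P(w)=\exp(-w^{2\beta})$ satisfies $|P(w)|\le\exp(-|w|^{2\beta}\cos\pi\beta)$. It fulfils \eqref{Pdecay} when $\omega(s)=o(s^{-\beta})$, and it leads to \eqref{Kbeta}.

In general we use an infinite product, as is customary in the Denjoy--Carleman theory. Let $\widetilde\omega(s):=-\log(s^3g(s))$, and define $t_j$ by $\widetilde\omega(t_j)=j$ for all integers $j\ge j_0$, with $j_0\ge1$ large enough. By \eqref{krein},
\[
\sum_j\sqrt{t_j}=\int_0^{u_0}\frac{\#\{j:t_j\ge s\}}{2\sqrt s}\,ds\le\int_0^{u_0}\frac{\widetilde\omega(s)}{2\sqrt s}\,ds<\infty .
\]
Choose positive $b_j\uparrow\infty$ with $\sum_jb_j\sqrt{t_j}<\infty$, and let $P(w):=\prod_j(1+b_j\sqrt{t_j}\,w)^{-1}$. Each factor has modulus at most $1$. If $|w|^2\ge1/(As)$ and $j\le\widetilde\omega(s)$, the $j$th factor has modulus at most $\sqrt A/b_j$, which is below $1/e$ from some index $j_A$ on. Hence $|P(w)|\le e^{j_A-\widetilde\omega(s)}$, which is \eqref{Pdecay}.\qed

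\subsection{Proof of Theorem \ref{T1}}
Theorem \ref{T2} shows that (iii) implies (i), and (i) clearly implies (ii). That (ii) implies (iii) follows from Proposition \ref{P1} and the next result, with $b=1/3$.

\begin{proposition}\label{P2}
Suppose that, for some kernel and some $b\in(0,1/3]$, we have $\est-\gamma_1=\Op(n^{-b})$ and $\Psi^*(t/u)\le Cg(t)^b$ for $0<t\le u$. Then $\mathcal I<\infty$.
\end{proposition}

\begin{proof}
Take $a=u/2$. By \eqref{bulk}, $T_n(a)-1=\Op(n^{-b})$.\smallskip

\emph{Step 1: $f$ is small at the random point $\delta_n$.} Let $g(\zeta_n)=n^{-1/2}$. By \eqref{close} and Lemma \ref{L1}(b), $\rho_n-\ell_n=\Op(n^{-1/4})$ uniformly on $[\zeta_n,u]$. We work on the event $D_n(a)<0$, where $\ell_n(s)\le s/u$ for $s\le u$. By monotonicity, $\rho_n$ and $\ell_n$ are then at most $\zeta_n/u+\Op(n^{-1/4})$ on $[0,\zeta_n]$. Since $\Psi$ is Lipschitz and $\Psi^*(\zeta_n/u)\le Cn^{-b/2}$, we get
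\[
\sup_{s\le u}|\Psi(\rho_n(s))-\Psi(\ell_n(s))|=\Op(n^{-b/2}).
\]
We integrate against $ds/s$, using this bound on $[1/n,u]$ and the bound $C(\Lambda_n(s)+s)$ on $[0,1/n]$. By \eqref{subst}, $T_n(a)-1-f(\delta_n)=\Op(n^{-b/2}\log n)$ on our event. Therefore
\begin{equation}\label{small}
\PP\big(D_n(a)<0,\ |f(\delta_n)|>n^{-b/3}\big)\to0 .
\end{equation}

\emph{Step 2: the points where $f$ is small are well spread.} Call $t\in(0,a]$ \emph{steep} if $g(s)\ge(s/t)^3g(t)$ for all $s\in[t,a]$. Fix a small steep $t$, if there is one. No constant below depends on $t$. Put $\mu:=\Lambda(a)$ and
\[
\delta(y):=\frac{e^{-y}-1}{u+e^{-y}-1},\qquad\mathcal E:=\big\{y\in(0,\mu]:|f(\delta(y))|\le g(t)^{b/3}\big\},
\]
so that $\delta_n=\delta(-D_n(a))$.

We now randomize the sample size. Let $(U_i,V_i)$, $i\ge1$, be an infinite sample, $\nu$ a unit-rate Poisson process and $\tau$ an exponential rv of rate $q\le tg(t)/p$, all independent. Each value of the geometric rv $\nu(\tau)$ has probability at most $q$, so $\PP(\nu(\tau)<1/g(t))\le2t/p$. By \eqref{small}, for $t$ small enough and all such $q$,
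\begin{equation}\label{inE}
\PP\big(-D_{\nu(\tau)}(a)\in(-\infty,0]\cup\mathcal E\big)\ge47/48 .
\end{equation}

Consider the compound Poisson process $L(x):=\sum_{i\le\nu(x)}\one(U_i\le a)/c(U_i)$. We have $\EE L(1)=\mu$, and its Laplace exponent is $\psi(\theta)=\int_0^a(1-e^{-\theta/c})\,c\,d\Lambda$. We compare $\Lambda_{\nu(\tau)}(a)$ with $L(\tau)/\tau$. If $\Pi$ is Poisson with mean $\lambda$, then
\[
\lambda\,\EE\Big|\frac1{1+\Pi}-\frac1\lambda\Big|=\EE\Big[\Big|1-\frac\Pi\lambda\Big|\one(\Pi\ge1)\Big]\le\lambda^{-1/2}.
\]
Given $\tau$, the sample is a Poisson point process. Seen from a point with $U_i=s$, the count $R_{\nu(\tau)}(s)$ has the law of $1+\Pi$ with $\lambda=\tau c(s)$. Mecke's formula and the subadditivity of $x\mapsto\min(1,x/h)$ give, for $h>0$,
\[
\PP\Big(\Big|\Lambda_{\nu(\tau)}(a)-\frac{L(\tau)}\tau\Big|>h\ \Big|\ \tau\Big)\le\int_0^a\min\Big(\tau c,\frac1{h\sqrt{\tau c}}\Big)d\Lambda\le\frac{Ct}{h^{2/3}}+\frac{Ct}{h\sqrt{\tau g(t)}} .
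\]
Here the minimum was bounded by $h^{-2/3}$ on $[0,t]$, and steepness was used on $[t,a]$. Now $\EE\tau^{-1/2}=\sqrt{\pi q}\le C\sqrt{tg(t)}$. With $h:=Mt^{3/2}$, the unconditional probability is thus at most $C(M^{-2/3}+M^{-1})$. We fix $M$ so large that this is at most $1/48$.

Let $E$ be the set of points at distance at most $h$ from $(-\infty,0]\cup\mathcal E$. With \eqref{inE} we obtain
\[
\PP\big(\mu-L(\tau)/\tau\in E\big)\ge23/24\qquad\text{for all }0<q\le tg(t)/p .
\]
The function $\mu-\psi'(\theta)=\int_0^a(1-e^{-\theta/c})\,d\Lambda$ is continuous, vanishes at $0$, and is at least $(1-e^{-1})t$ at $\theta=g(t)/p$. So it takes the value $\bar y:=t/48$ at some $\theta_1\le g(t)/p$. Lemma \ref{L3} applies and gives
\begin{equation}\label{spread}
\operatorname{Leb}(E\cap[0,\bar y])\ge\bar y/16 .
\end{equation}

\emph{Step 3: $f$ is small on a disc.} Let
\[
m:=\Big\lfloor\min\Big(\frac{b\,\omega(t)}{30},\frac{\bar y}{100h}\Big)\Big\rfloor,\qquad d:=\frac{\bar y}{100m}\ge h,
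\]
where $m\ge1$ because $t$ is small. Take a maximal $d$-separated subset of $\mathcal E\cap(0,2\bar y]$, with $m'$ elements. The set $E\cap[0,\bar y]$ is covered by $[0,h]$ and $m'$ intervals of length $4d$. By \eqref{spread}, $(4m'+1)d\ge\bar y/16$, so $m'\ge m$.

Put $\eta:=t/u$ and $r:=\eta/16=3\bar y/u$. For small $t$ we have $1/(2u)\le|\delta'|\le3/(2u)$ on $[0,2\bar y]$. We thus obtain points $z_1<\dots<z_m$ in $[-r,0)$, at mutual distances at least $r/(600m)$, with $|f(z_j)|\le g(t)^{b/3}\le e^{-10m}$. By Lemma \ref{L2}, on $|z|\le8r$ we have $|f_\eta|\le C$ and $|f-f_\eta|\le Cg(t)^{b/2}\le Ce^{-10m}$.

Let $\mathcal P$ be the polynomial of degree less than $m$ that interpolates $f_\eta$ at the $z_j$. For $|z|\le r$, Lagrange's formula gives
\[
|\mathcal P(z)|\le Ce^{-10m}\sum_{j=1}^m\frac{(1200m)^{m-1}}{(j-1)!\,(m-j)!}\le Ce^{-10m}(2400e)^m\le Ce^{-m},
\]
and Hermite's formula gives
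\[
|f_\eta(z)-\mathcal P(z)|=\Big|\frac1{2\pi i}\oint_{|\xi|=8r}\frac{f_\eta(\xi)}{\xi-z}\prod_{j=1}^m\frac{z-z_j}{\xi-z_j}\,d\xi\Big|\le C\Big(\frac27\Big)^m\le Ce^{-m}.
\]
Define the nonincreasing function $\phi(x):=\max\{0,-\log\sup_{|z|\le x}|f(z)|\}$. We have proved that
\begin{equation}\label{disc}
\min\{\omega(t),t^{-1/2}\}\le C\phi\big(t/(16u)\big)+C\qquad\text{for all small steep }t .
\end{equation}

\emph{Step 4: conclusion.} By Lemma \ref{L2} with $\eta=1$, the function $f(\xi^2)$ is bounded and analytic on the half-disc $\{|\xi|<2/3,\ \operatorname{Im}\xi>0\}$. It is not identically zero, since $f(\infty)=-1$. The boundary values of a nonzero bounded analytic function on a disc have an integrable log-modulus \citep[Theorem 17.17]{Ru87}. A conformal map of the half-disc onto the disc extends conformally across the open diameter, so the same integrability holds here on $[0,1/2]$. Where $\phi(2\xi^2)>0$, the boundary value at $\xi>0$ has modulus at most $e^{-\phi(2\xi^2)}$. Hence
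\begin{equation}\label{phi}
\int_0^{1/2}\phi(x)x^{-1/2}dx<\infty .
\end{equation}
By monotonicity, $\phi(x)=o(x^{-1/2})$. So, for small steep $t$, the minimum in \eqref{disc} is $\omega(t)$.

Finally, take any $t\in(0,a]$, and let $t'$ minimize $g(s)/s^3$ over $[t,a]$. Then $t'$ is steep and $\omega(t)\le\omega(t')+3\log(1/t)$. Either $t'$ is small enough for the preceding bound to apply, or $\omega(t')\le C$. As $t'\ge t$, in both cases
\[
\omega(t)\le C\phi\big(t/(16u)\big)+3\log(1/t)+C .
\]
By \eqref{phi} and \eqref{krein}, $\mathcal I<\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}
Here $\omega$ is regularly varying at $0$ with exponent $-\alpha\gamma_1$. Thus $ng(\lambda s_n)=n^{1-\lambda^{-\alpha\gamma_1}+o(1)}$ for each $\lambda>0$. Let $\lambda>1$. With probability tending to one, no $U_i$ lies below $s_n/\lambda$. By Lemma \ref{L1}, the increment of $\Lambda_n$ over $[s_n/\lambda,\lambda s_n]$ has mean at most $C(\lambda-1/\lambda)s_n$, and the oscillation of $D_n$ on $[\lambda s_n,u_1]$ is $\op(s_n)$. Letting $\lambda\downarrow1$, we obtain
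\begin{equation}\label{weib}
\sup_{s\le u_1}|D_n(s)+\min(s,s_n)|=\op(s_n).
\end{equation}

(a) Take $a=u/2$. By \eqref{weib}, $\delta_n=-(1+\op(1))s_n/u$. By \eqref{close} and monotonicity, $\rho_n-\max(\ell_n,0)=\op(s_n)$ uniformly. With probability tending to one, both functions vanish on $[0,s_n/2]$. So \eqref{subst} gives
\[
T_n(a)-1=f(\delta_n)+\op\big(s_n\log(1/s_n)\big).
\]
By \eqref{f}, $f(-x)=-(\K(0+)+o(1))\,x\log(1/x)$ as $x\downarrow0$. We conclude with \eqref{bulk}.

(b) Suppose that $\est-\gamma_1=\Op(n^{-10b})$, where we may assume $0<b<1/3$. Let $d_i:=\Psi(v_{i,n})-\Psi(v_{i-1,n})$, with $v_{0,n}=0$. Summation by parts gives
\[
\est/\gamma_1=\Psi(1)\log\widehat u-\sum_{i=1}^kd_i\log U_{i:n}.
\]
Let $I_i$ be the interval between the two neighbours of $U_{i:n}$ among the $2n$ variables $U_j,V_j$. Condition on the relative order of these variables, on all the $V_j$, and on all the $U_{i:n}$ except those with odd $i\le k$. The $d_i$ are then fixed, and the remaining $U_{i:n}$ are independent and uniform on their intervals $I_i$. So the conditional density of $\est/\gamma_1$ is at most $1/(|d_i||I_i|)$ for each odd $i\le k$ with $d_i\ne0$. The same argument applies to even $i$. The assumed rate therefore forces
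\[
\PP\Big(\max_{i\le k}|d_i||I_i|\le n^{-9b}\Big)\to1 .
\]

Let $ng(t_{1,n})=n^b$ and $ng(t_{2,n})=n^{2b}$. Then $t_{j,n}\sim\lambda_js_n$ with $1<\lambda_1<\lambda_2$. Below $t_{2,n}$, the expected number of the $2n$ variables and the intensity of the $U_j$ are both $O(n^{2b})$. Also $n\PP(V_1\le t_{2,n},\,U_1-V_1\le x)\le n^{2b}x/p$. Hence the expected number of $U_j\le t_{2,n}$ that have another variable within $n^{-5b}$ on their left is $O(n^{-b})$.

It follows that, with probability tending to one, at most $n^{3b}$ indices satisfy $U_{i:n}\le t_{2,n}$, and each of them has $|I_i|\ge n^{-5b}$ and so $|d_i|\le n^{-4b}$. For these indices $|\Psi(v_{i,n})|\le n^{-b}$. On $[t_{1,n},t_{2,n}]$ we also have
\[
R_n\ge\#\{j:V_j\le t_{1,n},\ U_j\ge u_1\}\ge n^b/C
\]
with probability tending to one, so the corresponding $v_{i,n}$ are spaced at most $Cn^{-b}$ apart. As $\Psi$ is Lipschitz, $|\Psi|\le Cn^{-b}$ between the two points $S_n(t_{j,n})/S_n(\widehat u-)$, $j=1,2$. By \eqref{weib}, these points equal $(\lambda_j-1+\op(1))s_n/u$.

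Since $\Psi$ is not random, there are constants $0<\lambda'<\lambda''$ such that $|\Psi|\le Cn^{-b}$ on $[\lambda's_n,\lambda''s_n]$ for all large $n$. These intervals cover all small $v>0$, because $s_{n+1}/s_n\to1$. On the $n$th of them, $\omega(uv)\le C\log n$. Hence $\Psi^*(t/u)\le Cg(t)^{b'}$ for some $b'\in(0,b]$, and Proposition \ref{P2} gives $\mathcal I<\infty$.\qed

\section{\textbf{Appendix}}

\noindent The first lemma rests on the martingale structure of the truncation model \citep{KG90}. Let $\mathcal F_{n,s}$ be generated by $\one(U_i\le t)$ and $\one(V_i\le t)$ for $t\le s$ and $i\le n$.

\begin{lemma}\label{L1}
Assume $[\mathbb A1]$ and $[\mathbb A2]$.
\begin{itemize}
\item[(a)] $\EE\{\Lambda_n(t)-\Lambda_n(s)\}\le C(t-s)$ for $0\le s\le t\le u_1$.
\item[(b)] $\EE\sup_{s\le t\le u_1}|D_n(t)-D_n(s)|\le C(ng(s))^{-1/2}$ for $0<s\le u_1$. Moreover $\sup_{[0,u_1]}|D_n|=\Op(\eta_n)$, where $\eta_n\to0$ solves $n\eta_n^2g(\eta_n)=1$.
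\item[(c)] For fixed $a\in(0,u_1)$, the process $\sqrt n(D_n-D_n(a))$ converges weakly on $[a,u_1]$ to a continuous centred Gaussian martingale with variance function $\int_a^sc^{-1}d\Lambda$. The same holds conditionally on any events of $\mathcal F_{n,a}$ whose probabilities stay bounded away from zero.
\end{itemize}
\end{lemma}

\begin{proof}
Given $V_i$, the rv $U_i$ is uniform on $[V_i,1]$. So the counting process of the $U_i$ has compensator $\int R_n\,d\Lambda$, and
\[
D_n(s)=M_n(s)-\int_0^s\one(R_n=0)\,d\Lambda,
\]
where $M_n$ is a martingale with $\langle M_n\rangle(s)=\int_0^s\one(R_n>0)R_n^{-1}d\Lambda$. This gives (a).

Since $R_n(t)$ is binomial, we have $\EE[\one(R_n>0)/R_n]\le2\EE[1/(1+R_n)]\le2/(nc)$ and $\PP(R_n=0)\le e^{-nc}\le(nc)^{-1/2}$. Also $c(t)\ge g(s)/C$ for $s\le t\le u_1$. Doob's inequality now gives the first claim in (b). The second follows by using (a) on $[0,\eta_n]$ and the first claim on $[\eta_n,u_1]$.

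On $[a,u_1]$, $R_n/n$ converges uniformly in probability to $c$, which is bounded away from zero. So the predictable variation of $\sqrt n(M_n-M_n(a))$ converges to $\int_a^sc^{-1}d\Lambda$. With probability tending to one, $R_n>0$ there and the predictable jump size $\sqrt n/R_n$ is at most $Cn^{-1/2}$. Rebolledo's martingale central limit theorem \citep[Theorem II.5.1]{ABGK93} gives (c). Conditioning on events of the stated kind preserves the martingale property after $a$, the predictable variation and convergence in probability. So the argument covers that case too.
\end{proof}

\begin{lemma}\label{L2}
For any kernel and $0<\eta\le1$, the function $f_\eta$ is analytic in $|z|<\eta$. For $|z|\le\eta/2$ we have $|f_\eta(z)|\le C$ and, if $z\notin[0,1]$, also $|f(z)-f_\eta(z)|\le C\Psi^*(\eta)^{1/2}$. The constant does not depend on $\eta$.
\end{lemma}

\begin{proof}
Analyticity is clear. For $v\ge\eta$ we have $|v-z|\ge v/2$ and $|\Psi(v)|\le Cv$, which gives the first bound. For nonreal $z$ with real part $x$,
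\[
f(z)-f_\eta(z)=\int_{-\eta}^\eta\frac{\Psi(v)-\Psi(x)}{v-z}\,dv+\Psi(x)\int_{-\eta}^\eta\frac{dv}{v-z}.
\]
In the first integral, $|\Psi(v)-\Psi(x)|\le C\Psi^*(\eta)^{1/2}|v-x|^{1/2}$ and $|v-z|\ge|v-x|$. The second integral has modulus at most $\pi+\log3$. Negative $z$ are covered by continuity.
\end{proof}

The last lemma bounds the concentration of a compound Poisson average, with constants that do not depend on the jump law. Formula \eqref{fluct} in its proof is a form of the known expression for the resolvent of a L\'evy process without positive jumps \citep{Bi75}. We include its short derivation.

\begin{lemma}\label{L3}
Let $L$ be a nonzero compound Poisson process with positive jumps, with $\mu:=\EE L(1)<\infty$ and $\psi(\theta):=-\log\EE e^{-\theta L(1)}$. Let $\tau_q$ be an independent exponential rv of rate $q$. Fix $\theta_1>0$ and put $\bar y:=\mu-\psi'(\theta_1)$. If a Borel set $E$ satisfies
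\[
\PP\big(\mu-L(\tau_q)/\tau_q\in E\big)\ge23/24\qquad\text{for all }0<q\le\theta_1\bar y,
\]
then $\operatorname{Leb}(E\cap[0,\bar y])\ge\bar y/16$.
\end{lemma}

\begin{proof}
Let $B(\theta):=\psi(\theta)-\theta\psi'(\theta)=-\int_0^\theta x\psi''(x)\,dx$. As $-\psi''$ is positive and decreasing, $B'>0$ and $\theta B'(\theta)\le2B(\theta)$. As $\psi(\theta)\le\mu\theta$, we also have $B(\theta_1)\le\theta_1\bar y$. The function $x_q(\theta):=(q+\psi(\theta))/\theta$ decreases from $\infty$ to $0$.

Fix $\theta>0$, and put $x:=x_q(\theta)$ and $Z(s):=xs-L(s)$. Then $e^{\theta Z(s)-qs}$ is a martingale and $Z$ has no positive jumps. By optional stopping, $Z$ reaches a level $y>0$ before $\tau_q$ with probability $e^{-\theta y}$. The strong Markov property and the lack of memory of $\tau_q$ give $\PP(Z(\tau_q)>y)=e^{-\theta y}\PP(Z(\tau_q)>0)$. Hence, as $\lambda\uparrow\theta$,
\[
\frac q{q+\psi(\lambda)-x\lambda}=\EE e^{\lambda Z(\tau_q)}=\frac\theta{\theta-\lambda}\PP(Z(\tau_q)>0)+O(1).
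\]
Multiplying by $\theta-\lambda$ and passing to the limit, we find
\begin{equation}\label{fluct}
\PP\Big(\frac{L(\tau_q)}{\tau_q}<x_q(\theta)\Big)=\frac q{q+B(\theta)} .
\end{equation}

Thus $L(\tau_q)/\tau_q=x_q(\Theta)$, where $\Theta\in(0,\infty]$ has density $qB'/(q+B)^2$ on $(0,\infty)$. For $q\le B(\theta_1)/3$, the event $2q\le B(\Theta)\le3q$ has probability $1/3-1/4=1/12$. The hypothesis therefore gives
\[
\frac1{24}\le\int_{\{\theta:\,2q\le B(\theta)\le3q\}}\one_E\big(\mu-x_q(\theta)\big)\frac{qB'(\theta)}{(q+B(\theta))^2}\,d\theta .
\]
Let $B^{\leftarrow}$ be the inverse of $B$. Divide both sides by $B^{\leftarrow}(3q)$, which is at least $\theta$ on the domain of integration, and integrate over $0<q\le B(\theta_1)/3$. The left side becomes $\frac1{72}\int_0^{\theta_1}B'(\theta)\theta^{-1}d\theta=\bar y/72$. On the right, exchange the integrals and substitute $q=B(\theta)/z$. This yields
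\[
\frac{\bar y}{72}\le\int_2^3\frac{dz}{z(1+z)^2}\int_0^{\theta_1}\one_E(y_z(\theta))\frac{B'(\theta)}\theta\,d\theta,\qquad y_z(\theta):=\mu-\frac{\psi(\theta)+B(\theta)/z}\theta .
\]
For $z\in[2,3]$ we have $y_z(0+)=0$, $y_z(\theta_1)\le\bar y$ and
\[
y_z'(\theta)=\Big(1+\frac1z\Big)\frac{B(\theta)}{\theta^2}-\frac{B'(\theta)}{z\theta}\ge\frac{z-1}{2z}\,\frac{B'(\theta)}\theta\ge\frac{B'(\theta)}{4\theta}.
\]
So the inner integral is at most $4\operatorname{Leb}(E\cap[0,\bar y])$. Since $z(1+z)^2\ge18$, the result follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andersen et al.(1993)]{ABGK93} Andersen, P.K., Borgan, \O., Gill, R.D. and Keiding, N., 1993. \emph{Statistical Models Based on Counting Processes}. Springer.

\bibitem[Benchaira et al.(2016a)]{BMN16a} Benchaira, S., Meraghni, D. and Necir, A., 2016a. Tail product-limit process for truncated data with application to extreme value index estimation. \emph{Extremes} 19, 219--251.

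\bibitem[Benchaira et al.(2016b)]{BMN16b} Benchaira, S., Meraghni, D. and Necir, A., 2016b. Kernel estimation of the tail index of a right-truncated Pareto-type distribution. \emph{Statist. Probab. Lett.} 119, 186--193. arXiv:1512.00425.

\bibitem[Billingsley(1999)]{Bil99} Billingsley, P., 1999. \emph{Convergence of Probability Measures}, 2nd ed. Wiley.

\bibitem[Bingham(1975)]{Bi75} Bingham, N.H., 1975. Fluctuation theory in continuous time. \emph{Adv. Appl. Probab.} 7, 705--766.

\bibitem[Cs\"org\H{o} et al.(1985)]{CDM85} Cs\"org\H{o}, S., Deheuvels, P. and Mason, D., 1985. Kernel estimates of the tail index of a distribution. \emph{Ann. Statist.} 13, 1050--1077.

\bibitem[Gardes and Stupfler(2015)]{GS15} Gardes, L. and Stupfler, G., 2015. Estimating extreme quantiles under random truncation. \emph{TEST} 24, 207--227.

\bibitem[Haouas et al.(2016)]{HNMB16} Haouas, N., Necir, A., Meraghni, D. and Brahimi, B., 2016. A Lynden-Bell integral estimator for the tail index of right-truncated data with a random threshold. arXiv:1611.05147.

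\bibitem[Keiding and Gill(1990)]{KG90} Keiding, N. and Gill, R.D., 1990. Random truncation models and Markov processes. \emph{Ann. Statist.} 18, 582--602.

\bibitem[Koosis(1988)]{Ko88} Koosis, P., 1988. \emph{The Logarithmic Integral I}. Cambridge University Press.

\bibitem[Krein(1945)]{Kr45} Krein, M.G., 1945. On a problem of extrapolation of A.N. Kolmogorov. \emph{Dokl. Akad. Nauk SSSR} 46, 306--309.

\bibitem[Lin(2017)]{Lin17} Lin, G.D., 2017. Recent developments on the moment problem. \emph{J. Stat. Distrib. Appl.} 4, article 5.

\bibitem[Mancer et al.(2021)]{MNB21} Mancer, S., Necir, A. and Benchaira, S., 2021. Semiparametric tail-index estimation for randomly right-truncated heavy-tailed data. arXiv:2106.01004.

\bibitem[Rudin(1987)]{Ru87} Rudin, W., 1987. \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill.

\bibitem[Stieltjes(1894)]{St94} Stieltjes, T.J., 1894. Recherches sur les fractions continues. \emph{Ann. Fac. Sci. Toulouse} 8, J1--J122.

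\bibitem[Stute and Wang(2008)]{SW08} Stute, W. and Wang, J.-L., 2008. The central limit theorem under random truncation. \emph{Bernoulli} 14, 604--622.

\bibitem[Woodroofe(1985)]{W85} Woodroofe, M., 1985. Estimating a distribution function with truncated data. \emph{Ann. Statist.} 13, 163--177.

\bibitem[Worms and Worms(2016)]{WW16} Worms, J. and Worms, R., 2016. A Lynden-Bell integral estimator for extremes of randomly truncated data. \emph{Statist. Probab. Lett.} 109, 106--117.

\end{thebibliography}

\end{document}
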